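# On Anderson localization on super trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Anderson model with independent site energies on a growing "super tree", whose vertices at distance $k$ from the root have $k^{1+o(1)}$ children. The disorder has a smooth even density, positive at the origin and with at most Cauchy-type tails. Its strength $W_k=k^{1+o(1)}$ varies slowly with $k$. We find the critical profile of $W_k$ explicitly and prove that the Anderson transition splits in two. Between the pure point phase and the purely absolutely continuous phase lies a window, of relative width of order $(\ln k/k)^{2/3}$, in which the spectrum is purely singular continuous. In a natural coordinate $\kappa$ the window is $0<\kappa<\frac32\pi^{2/3}$. Inside it we compute the exact dimension of the spectral measures. This dimension takes every value between $0$ and $1$ and does not depend on the disorder density. The two endpoints of the window are not treated.

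## I. Introduction

Trees are a standard caricature of the Fock space of an interacting system [1]. Gorsky, Nechaev and Valov [2] observed that the tree attached to the harmonic oscillator already has a branching which grows linearly with the generation. They called such graphs super trees, related path counting on them to Hermite polynomials, and discussed the exponent $1/3$ produced by the spectral edge. They ended by asking how this exponent is connected with Anderson localization, and by noting that localization should be more complicated on an inhomogeneous tree than on the Bethe lattice. Here we ask whether the growing super tree has a phase which is neither localized nor metallic, and where exactly it lies.

Much is known for the Bethe lattice with constant branching $K$. Abou-Chacra, Thouless and Anderson [3] reduced the stability of localization to an integral operator, whose threshold lies at disorder of order $K\ln K$. Localization was proved in [4], and absolutely continuous spectrum at weak disorder in [5,6]. Aizenman and Warzel [7] obtained almost complementary criteria, in terms of the sign of an exponential growth rate. Bapst [8] found the large-$K$ asymptotics of the threshold, and Aggarwal and Lopatto [9] proved that mobility edges exist at large $K$. These criteria are silent when the growth rate is zero.

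An intermediate phase with fractal states has been proposed [10] and much debated; see [11,12] for recent accounts. Random operators with a singular continuous phase are known rigorously when the problem reduces to $2\times2$ transfer matrices. Examples are decaying potentials on a half-line [13], the Dumitriu–Edelman matrices [14] and antitrees [15]. The random super trees of [2], with one random weight per generation, also reduce to a half-line. We know of no earlier example on a tree of exponential or faster growth with an independent potential at every vertex.

We show that the super tree provides one. The mechanism, stated heuristically, is as follows. The logarithms of the Green function along the rays of the tree form a branching random walk. Eigenfunctions are destroyed once the maximum of this walk drifts to infinity. Absolutely continuous spectrum needs more, namely a ray along which the walk never becomes very negative. For an ordinary branching random walk this costs an extra displacement of order $n^{1/3}$ in $n$ generations [16,17], and the singular continuous phase fills the gap. Our constant $\frac32\pi^{2/3}$ is what Jaffuel's critical barrier $\frac32(3\pi^2\sigma^2n)^{1/3}$ [17] suggests for the step variance $\sigma^2=\frac13\ln^2n$.

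The steps here are dependent and the recursion is nonlinear and complex, so the proof uses no theorem on branching random walks. Several of its ingredients are borrowed. The integral operator comes from [3,8], fractional moments from [4], and the use of hyperbolic geometry on trees from [6]. Oscillating solutions of the linearized equation appear in the physical theory of the critical point [18–20] and of fronts with a cutoff [21].

Section II states the theorem. Section III constructs approximate eigenfunctions of the transfer operator. Sections IV and V bound the imaginary part of the Green function from above and from below, and Section VI derives the three phases.

## II. Anderson model on a growing super tree

### A. The model and the result

Let $\mathcal T^+$ be a rooted tree in which each vertex $v$ of level $|v|=k$ has $b_k\ge1$ children. The tree of [2] with branching velocity $a$ has $b_k=1+ak$ for $k\geq 1$. On $\ell^2(\mathcal T^+)$ consider
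$$(H\psi)(v)=\sum_{u\sim v}\psi(u)+V_v\psi(v),\qquad V_v=W_{|v|}\,\omega_v ,$$
where $W_k>0$ and the $\omega_v$ are independent with density $\rho$. We assume throughout that
$$b_k=k^{1+o(1)},\qquad W_k=k^{1+o(1)},\qquad |W_{k+1}/W_k-1|\le k^{-1+o(1)},\tag{1}$$
$$\rho\ \text{is even and } C^1,\qquad \rho(0)>0,\qquad |\rho'(x)|\le C(1+|x|)^{-3}.\tag{2}$$
The Gaussian and Cauchy laws satisfy (2).

The operator is essentially self-adjoint on finitely supported functions. Indeed, let $H^*\psi=\pm i\psi$, and let $\psi_k$ be the restriction of $\psi$ to level $k$. Green's formula gives $\sum_{j\le k}\|\psi_j\|^2\le\sqrt{b_k}\,\|\psi_k\|\|\psi_{k+1}\|$. Since $\sum b_k^{-1/2}=\infty$, this forces $\psi=0$. We write $\mu_v$ for the spectral measure of $H$ at the vertex $v$.

Define
$$A(W)=\int_{|t|>1}\rho\Big(\frac tW\Big)\frac{dt}{|t|},\qquad B(W)=\iint_{|t|,|u|>1}\rho\Big(\frac{u-t}W\Big)\frac{dt\,du}{|tu|},$$
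$$\lambda_k=\frac{b_k}{W_k}\Big(A(W_k)+\sqrt{\rho(0)B(W_k)}\Big).\tag{3}$$
The critical profile is $\lambda_k=1$. We measure the distance from it by
$$\kappa_k=\frac{\ln\lambda_k}{\Delta_k},\qquad \ell_k=k^{1/3}(\ln k)^{2/3},\qquad \Delta_k=\ell_{k+1}-\ell_k\sim\frac13\Big(\frac{\ln k}k\Big)^{2/3}.$$

**Theorem.** *Assume (1) and (2), and let $\kappa_c=\frac32\pi^{2/3}$. The following statements hold almost surely.*

*(i) If $\limsup\kappa_k<0$, the spectrum of $H$ is pure point.*

*(ii) If $\kappa_k\to\kappa\in(0,\kappa_c)$, the spectrum is $\mathbb R$ and is purely singular continuous. For every vertex $v$ and $\mu_v$-almost every $E$,*
$$\lim_{\eta\to0}\frac{\ln\mu_v(E-\eta,E+\eta)}{\ln\eta}=1-\beta(\kappa),$$
*where*
$$\beta(\kappa)=\exp\left(-\int_0^1\frac{\gamma(1-u^2)\,du}{1-\gamma u(1-u^2)}\right),\qquad \gamma=\frac{\sqrt2\,\kappa^{3/2}}{\pi}.\tag{4}$$

*(iii) If $\liminf\kappa_k>\kappa_c$, the spectrum is $\mathbb R$ and is purely absolutely continuous.*

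We shall see that $\lambda_k\sim4\rho(0)b_k\ln W_k/W_k$. Thus, for $b_k=1+ak$ and $W_k=g\,k\ln k$ at large $k$, the spectrum is pure point if $g>4a\rho(0)$ and absolutely continuous if $g<4a\rho(0)$.

To resolve the window one needs all of (3). For Cauchy disorder, inserting $\rho(x)=\pi^{-1}\int_0^\infty e^{-q}\cos qx\,dq$ gives
$$\lambda_k=\frac{2b_k}{\pi W_k}\left(\ln W_k+\sqrt{\ln^2W_k+\pi^2/6}\right)\big(1+O(W_k^{-2})\big).$$

### B. Recursion for the Green functions

Fix $E\in\mathbb R$ and let $z=E+i\eta$ with $0<\eta\le1$. At level $k$ we abbreviate $b=b_k$, $W=W_k$ and $L=\ln W\sim\ln k$, and $V$ denotes a potential at that level.

All estimates are for large $k$ and are uniform in $\eta$. Constants $c,C>0$ may depend on $E$, on the model and on a parameter $\delta$ introduced later. The symbol $\epsilon_k$ denotes a positive quantity bounded by $k^{-1+o(1)}$, which may change from line to line. Note that $\epsilon_k=o(\Delta_k)$.

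Let $\Gamma_v(z)$ be the diagonal Green function at $v$ of the subtree rooted at $v$. Then
$$\Gamma_v=-\frac1{S_v},\qquad S_v=z-V_v+\sum_{j=1}^b\Gamma^{(j)},\qquad \operatorname{Im}\Gamma_v=|\Gamma_v|^2\operatorname{Im}S_v .\tag{5}$$
Here the $\Gamma^{(j)}$ belong to the children of $v$. They are independent of each other and of $V_v$. We write $\Gamma_k$ for $\Gamma_v$ at level $k$.

Put $Z=|z|+\sum_j|\Gamma^{(j)}|$. Then
$$\mathbb P(Z>t)\le k^{o(1)}/t\qquad\text{for all }t>0.\tag{6}$$
To see this, integrate over the potential at a child, which gives $\mathbb P(|\Gamma^{(j)}|>t)\le C/(Wt)$. Hence some $|\Gamma^{(j)}|$ exceeds $t$ with probability at most $k^{o(1)}/t$. For $t\ge1$ the sum $\sum_j\min(|\Gamma^{(j)}|,t)$ has mean at most $k^{o(1)}\ln(kt)$ and variance at most $k^{o(1)}t$. Now use Markov's inequality for $t\le k$ and Chebyshev's for $t>k$.

We shall also use a *typical step*. Suppose that $|z+\sum_j\Gamma^{(j)}|\le4k^3$. With probability at least $c$ over $V$ we have $|V|\le W$ and $|\operatorname{Re}S_v|\ge1$, and then
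$$|\Gamma_v|\le1,\qquad \operatorname{Im}\Gamma_v\ge k^{-7}\operatorname{Im}S_v.\tag{7}$$

## III. Transfer operator at large branching

For small $y$, inversion sends $t+iy$ approximately to $-1/t+iy/t^2$. Testing (5) against functions $y^{(1+i\theta)/2}f(x)$ therefore leads to the operator
$$(T_\theta f)(x)=\int p(x-t)\,|t|^{-1-i\theta}f(-1/t)\,dt,\qquad p(x)=\rho(x/W).$$
The model is tractable because $T_\theta$ has rank two up to a relative error $W^{-1+o(1)}$, which is much smaller than the width of the window.

Set
$$q_\theta(x)=\int_{|t|>1}p(x-t)|t|^{-1-i\theta}dt,\qquad A_\theta=q_\theta(0),\qquad B_\theta=\int_{|u|>1}q_\theta(u)|u|^{-1+i\theta}du .$$
The number $B_\theta$ is real because $p$ is even. Define
$$\nu_\theta=\operatorname{Re}A_\theta+\sqrt{\rho(0)B_\theta-(\operatorname{Im}A_\theta)^2},\qquad \alpha_\theta=\frac{\nu_\theta-A_\theta}{\rho(0)},$$
$$f_{k,\theta}=\alpha_\theta\,p+q_\theta,\qquad \lambda_{k,\theta}=b\,\nu_\theta/W,\qquad h(x)=(1+|x|/W)^{-1}.$$
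In particular $\lambda_{k,0}=\lambda_k$.

**Lemma 1.** *The following hold uniformly in $0\le\theta\le k^{-1/3}$ and $x\in\mathbb R$.*

*(a) The number $\nu_\theta$ is real, $\nu_0\sim4\rho(0)L$, and*
$$\ln\lambda_{k,\theta}=\ln\lambda_k-\big(\tfrac12+o(1)\big)\theta^2\ell_k^2\Delta_k.\tag{8}$$

*(b) We have $f_{k,0}\ge ch$, and $f=f_{k,\theta}$ satisfies $|f|+W|\partial_xf|+W|\partial_Wf|\le CLh$. Moreover, $|\partial_\theta f|\le CL^2h$ for $|x|\le2k^3$, and $f(x)=(1+o(1))W|x|^{-1-i\theta}$ for $|x|\ge k^2$.*

*(c) Let $\xi$ be a real random variable, independent of $V$, such that $|\xi|$ obeys the tail bound (6). Put $t=x+\xi-V$. Then*
$$b\,\mathbb E\big[|t|^{-1-i\theta}f_{k,\theta}(-1/t)\big]=\lambda_{k,\theta}f_{k+1,\theta}(x)+O\big(\epsilon_k\lambda_kf_{k+1,0}(x)\big).\tag{9}$$

*Proof.* By (2), $p+W|\partial_xp|+W|\partial_Wp|\le Ch^2$. For $|t|\le(W+|x|)/2$ we have $h(x-t)\le2h(x)$. Splitting the integral at this value of $|t|$ gives, for fixed $j\geq 0$,
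$$\int_{|t|>1}h(x-t)^2\ln^j|t|\,\frac{dt}{|t|}\le CL\,h(x)\ln^j(W+|x|).\tag{10}$$

(a) For fixed $j,j'\ge0$,
$$\int_{|t|>1}p(t)\ln^j|t|\frac{dt}{|t|}\sim\frac{2\rho(0)L^{j+1}}{j+1},\qquad \iint_{|t|,|u|>1}p(u-t)\ln^j|t|\ln^{j'}|u|\frac{dt\,du}{|tu|}\sim\frac{4\rho(0)L^{j+j'+2}}{(j+1)(j'+1)}.$$
On $|t|,|u|\le W$ this is bounded convergence in the variables $\ln|t|/L$ and $\ln|u|/L$. By $p\le Ch^2$ and (10), the remaining region has one power of $L$ fewer.

Since $\theta L\to0$, Taylor expansion gives
$$A_0-\operatorname{Re}A_\theta\sim\tfrac13\rho(0)\theta^2L^3,\qquad \operatorname{Im}A_\theta\sim-\rho(0)\theta L^2,\qquad B_0-B_\theta\sim\tfrac13\rho(0)\theta^2L^4 .$$
The square root in $\nu_\theta$ is therefore asymptotic to $2\rho(0)L$, and $1-\nu_\theta/\nu_0\sim\theta^2L^2/6$. As $L^2\sim3\ell_k^2\Delta_k$, this is (8).

(b) We have $\alpha_0>0$, and integration over $|t-x|\le cW$ shows that $q_0\ge ch$. By (10),
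$$|q_\theta|+W|\partial_xq_\theta|+W|\partial_Wq_\theta|\le CLh,\qquad |\partial_\theta q_\theta|\le CLh\ln(W+|x|).$$
Hence $W\partial_WB_\theta=O(L^2)$ and $\partial_\theta B_\theta=O(L^3)$. It follows that $\alpha_\theta$ and $W\partial_W\alpha_\theta$ are $O(L)$, and that $\partial_\theta\alpha_\theta=O(L^2)$. This proves the inequalities.

For $|x|\ge k^2$, both $\alpha_\theta p(x)$ and the part $|t|\le|x|/2$ of $q_\theta(x)$ are $o(W/|x|)$. In the other part, substitute $t=x-Wu$ and use dominated convergence.

(c) In $T_\theta f$, replace $f(-1/t)$ by $f(0)$ when $|t|>1$, and replace $p(x-t)$ by $p(x)$ when $|t|<1$. By (b), each replacement costs $O(L^2h(x)/W)$. Thus
$$T_\theta f=f(0)\,q_\theta+(\alpha_\theta\overline{A_\theta}+B_\theta)\,p+O(L^2h/W)=\nu_\theta f+O(L^2h/W),$$
because $f(0)=\nu_\theta$ and $|\nu_\theta-A_\theta|^2=\rho(0)B_\theta$.

The left side of (9) is $(b/W)\,\mathbb E\,T_\theta f(x+\xi)$. If $|\xi|\le(W+|x|)/2$, then
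$$|f(x+\xi)-f(x)|\le CLh(x)\min(1,|\xi|/W),$$
and the last factor has mean at most $\epsilon_k$. The opposite event has probability at most $\epsilon_kh(x)$. So $\mathbb E|f(x+\xi)-f(x)|\le\epsilon_kh(x)$, and similarly $\mathbb E\,h(x+\xi)\le3h(x)$. Finally, (1) and (b) give $|f_{k+1,\theta}-f_{k,\theta}|\le\epsilon_kh$. ∎

By (a), $\lambda_k=k^{o(1)}$. Rescaling the integrals defining $A$ and $B$ shows that $WA'=2\rho(1/W)$ and $WB'=4q_0(1)=O(L)$. Hence $\partial\ln\lambda_k/\partial\ln W=-1+o(1)$. For $b_k=\lfloor1+ak\rfloor$ with any $a>0$, every constant value of $\kappa_k$ is therefore realized, at large $k$, by a profile satisfying (1).

## IV. Upper bound and the hyperbolic plane

### A. Poisson transforms

The approximation behind $T_\theta$ fails when $y$ is not small. We repair this by extending $f_{k,\theta}$ into the upper half-plane in a way that commutes with Möbius maps. For $w=x+iy$ put
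$$\Phi_{k,\theta}(w)=\int K(w,t)^{1-i\theta}f_{k,\theta}(t)\,dt,\qquad K(w,t)=\frac{\sqrt y}{|w-t|}.$$
Since $K(-1/w,-1/t)=|t|K(w,t)$, we have
$$\Phi_{k,\theta}(-1/w)=\int K(w,t)^{1-i\theta}\,|t|^{-1-i\theta}f_{k,\theta}(-1/t)\,dt.\tag{11}$$
The kernel is also invariant under real translations. Integrating (9) against it gives, for every $w$,
$$b\,\mathbb E\,\Phi_{k,\theta}\Big(\frac{-1}{w+\xi-V}\Big)=\lambda_{k,\theta}\Phi_{k+1,\theta}(w)+O\big(\epsilon_k\lambda_k\Phi_{k+1,0}(w)\big).\tag{12}$$

Let $r=r(w)$ be half the hyperbolic distance from $w$ to $iW$, so that
$$2\cosh r=|w+iW|/\sqrt{yW}.\tag{13}$$

**Lemma 2.** *Uniformly in $w$ and $0\le\theta\le k^{-1/3}$,*
$$c\le\frac{\Phi_{k,0}(w)}{\sqrt W(1+r)e^{-r}}\le CL,\qquad \frac{\Phi_{k,\theta}(w)}{\Phi_{k,0}(w)}=\frac{\sin\theta r}{\theta r}+o(1).$$

*Proof.* The substitution $t=W\tan(\varphi/2)$ gives
$$\Phi_{k,\theta}(w)=\frac12\int_{-\pi}^{\pi}P^{(1-i\theta)/2}\tilde f_\theta\,d\varphi,\qquad \tilde f_\theta=K(iW,t)^{-1-i\theta}f_{k,\theta}(t).$$
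Here $P$ is the Poisson kernel of the disc. If $\psi=\varphi-\varphi_w$ is the angle measured from the direction of $w$, then
$$P^{-1}=e^{-2r}\cos^2(\psi/2)+e^{2r}\sin^2(\psi/2).$$

Lemma 1(b) gives three facts:

- $c\sqrt W\le\tilde f_0\le CL\sqrt W$;
- $\tilde f_\theta=(1+o(1))\tilde f_0$;
- $\tilde f_0$ varies by a factor $1+o(1)$ on arcs of length $2k^{-6}$.

For the last two, use the derivative bounds where $|t|\le k^3$ and the asymptotic formula where $|t|\ge k^2$.

Since $P^{1/2}\asymp\min(e^r,e^{-r}/|\psi|)$, the first claim follows. If $r\le k^{1/4}$, then $\theta|\ln P|\le2\theta r\to0$, and the second claim follows too.

Let $r>k^{1/4}$. On $ke^{-2r}\le|\psi|\le k^{-6}$ we have $P^{1/2}=(1+o(1))e^u$, where $u=\ln(2e^{-r}/|\psi|)$ runs from $-r+O(L)$ to $r-O(L)$. The other angles contribute $O(L^2e^{-r}\sqrt W)$. Hence
$$\Phi_{k,\theta}(w)=2\tilde f_0(\varphi_w)\,e^{-r}\left(\int_{-r}^re^{-i\theta u}du+o(r)\right).$$
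Divide this by the same formula at $\theta=0$. ∎

### B. Moments of the Green function

Put $M_k=\mathbb E\,\Phi_{k,0}(\Gamma_k)$. By Lemma 2, $M_k\le k$.

**Proposition 1.** *(a) For large $k$,*
$$M_k\le\lambda_k(1+\epsilon_k)M_{k+1}+k^2\sqrt\eta\,\ln(e/\eta).\tag{14}$$

*(b) Fix $\delta\in(0,1)$. Suppose that $\delta n\le m\le n$, $\ \delta\ell_n\le R\le\ell_n/\delta$ and $\eta\le e^{-2R}$. Put $\theta=(\pi-\delta)/R$ and $\Pi_j=\prod_{m\le k<j}\lambda_{k,\theta}$. Then, as $n\to\infty$,*
$$M_m\le e^{o(\ell_n)}\Big(\Pi_nM_n+e^{-R}\max_{m\le j\le n}\Pi_j\Big).\tag{15}$$

*Proof.* Write $S_v=X+i(y_0+\dots+y_b)$, where $y_0=\eta$ and $y_j=\operatorname{Im}\Gamma^{(j)}$. For $j\geq1$ we have $X+iy_j=\Gamma^{(j)}+\xi-V$, where $\xi$ is real, is independent of $\Gamma^{(j)}$ and $V$, and satisfies $|\xi|\le Z$. So (12) applies to these points.

(a) The function $K(X+iy,t)/y$ decreases in $y$. By (11), $\Phi_{k,0}(-1/(X+iy))$ is therefore subadditive in $y$. The terms $j\geq 1$ give the first term of (14). At the point $-1/(X+i\eta)$ we have $e^{-r}\le\sqrt{W\eta}$, so Lemma 2 gives the second term.

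(b) Let $\Psi_k=\operatorname{Re}\Phi_{k,\theta}$ and $\sigma=n^2e^{-R}$. By Lemma 2, $|\Psi_k|\le2\Phi_{k,0}$ everywhere, and
$$\Psi_k\ge c\,\Phi_{k,0}\ \text{ for } r\le(1+\delta/4)R,\qquad 2\Phi_{k,0}\le\sigma\ \text{ for } r\ge R.\tag{16}$$

We claim that the hyperbolic gradient satisfies $|\nabla\Psi_k|\le\Psi_k$ on $r\le R$, for large $n$. Note that
$$y^2(\partial_x^2+\partial_y^2)\Psi_k=-\tfrac14(1+\theta^2)\Psi_k .$$
Suppose the claim fails along a sequence. Move the offending points to $i$ by isometries and normalize the value there to $1$. By (16), the functions are positive on balls whose radii tend to infinity. Harnack's inequality and interior estimates give a subsequential $C^1$ limit $\Psi>0$ on the whole plane. It solves the equation with $\theta=0$ and has $|\nabla\Psi(i)|\ge\Psi(i)$.

By Karpelevich's theorem (see [22]), every positive solution with $\theta=0$ is an integral of square roots of Poisson kernels against a positive measure on the boundary circle. Each such square root has logarithmic gradient of length $1/2$. Hence $|\nabla\Psi|\le\Psi/2$, a contradiction.

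Now put $\psi(y)=\Psi_k(-1/(X+iy))$. Hyperbolic balls are convex, so the $y$ for which $r\le R$ form a compact interval $I$, possibly empty. On $I$, the claim shows that $\psi(y)/y$ is nonincreasing. Outside the interior of $I$ we have $|\psi|\le\sigma$. With $Y=\sum_jy_j$ it follows that
$$\frac{y_j}Y\,\psi(Y)\le\psi(y_j)+2\sigma .$$
Indeed, this is clear if $Y\notin I$, or if both points lie in $I$. In the remaining case the left side is at most $\psi(\min I)\le\sigma$.

Sum over $j$, take expectations, and use (12) and the bound on the term $j=0$ from (a). This gives
$$\mathbb E\Psi_k(\Gamma_k)\le\lambda_{k,\theta}\,\mathbb E\Psi_{k+1}(\Gamma_{k+1})+\epsilon_k\lambda_kM_{k+1}+n^4e^{-R}.$$
By (16), the quantity $\tilde M_k=\mathbb E\Psi_k(\Gamma_k)+2\sigma$ lies between $cM_k$ and $2M_k+2\sigma$. Therefore
$$\tilde M_k\le\lambda_{k,\theta}(1+\epsilon_k)\tilde M_{k+1}+2n^4e^{-R}.$$
Iteration gives (15), since $\sum_{k\le n}\epsilon_k=o(\ell_n)$. ∎

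## V. Lower bound and the moving window

The next statement is the converse of (15). It follows $s=-\frac12\ln\operatorname{Im}\Gamma_k$ inside the window $I_k=[R_k-D_k\ell_k,\,R_k]$.

**Proposition 2.** *For each $\delta\in(0,1)$ there is $k_0$ with the following property. Let $k_0\le m\le n$, and let numbers $R_k,D_k$, $m\le k\le n$, satisfy*
$$\delta\le D_k\le\frac1\delta,\qquad|D_{k+1}-D_k|\le\frac1{\delta k},\qquad R_k\ge(D_k+\delta)\ell_k,\tag{17}$$
$$0\le\frac{R_{k+1}-R_k}{\Delta_k}\le\min\Big\{\frac1\delta,\ \kappa_k-\frac{\pi^2}{2D_k^2}-\delta\Big\}.\tag{18}$$
*If $\eta\ge e^{-2(R_n-\delta\ell_n)}$, then $\mathbb P(\operatorname{Im}\Gamma_m\ge e^{-2R_m})\ge e^{-m}$.*

The proof occupies the rest of this section.

### A. The test function

Let $\phi=\delta^3/100$ and $\theta_k=(\pi+4\phi)/(D_k\ell_k)$, and let $\bar s_k$ be the midpoint of $I_k$. From (8), (17) and (18),
$$\ln\lambda_{k,\theta_k}\ge R_{k+1}-R_k+\tfrac12\delta\Delta_k,\qquad \lambda_k-\lambda_{k,\theta_k}\ge c\lambda_k\Delta_k,\tag{19}$$
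$$|\theta_{k+1}-\theta_k|\le C\theta_k/k,\qquad|\bar s_{k+1}-\bar s_k|\le C\ell_k/k.\tag{20}$$

Define
$$U^0_k(x,s)=e^{-s}f_{k,0}(x),\qquad U_k(x,s)=e^{-s}\operatorname{Re}\big[e^{i\theta_k(\bar s_k-s)}f_{k,\theta_k}(x)\big]+U^0_k(x,s)\sin\phi,$$
$$\mathcal S_k=\{(x,s):\ |x|\le k^3,\ s\in I_k,\ U_k\ge U_k^0/k\}.$$
By Lemma 1(b), for $|x|\le k^3$,
$$U_k/U_k^0=\cos\big(\theta_k(\bar s_k-s)\big)+\sin\phi+O(\theta_kL^2).$$
The main term vanishes at $s_k^\pm=\bar s_k\pm(\pi/2+\phi)/\theta_k$. So, for each $|x|\le k^3$,
$$[s_k^-+CL^2,\ s_k^+-CL^2]\subset\{s:(x,s)\in\mathcal S_k\}\subset[s_k^--CL^2,\ s_k^++CL^2].\tag{21}$$
The points $s_k^\pm$ lie at distance $\phi/\theta_k$ from the ends of $I_k$. This distance is between $c\ell_k$ and $\delta\ell_k/2$.

For $w=x+iy$ with $|x|,y\le k^3$, put
$$F_k^1(w)=\max\{U_k(x,s):(x,s)\in\mathcal S_k,\ e^{-2s}\le y\},\qquad \chi_k(y)=e^{-s_k^-}\big(ye^{k^{1/4}}\big)^{1/20},$$
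$$F_k(w)=\max\Big\{F_k^1(w),\ \chi_k(y)\,\mathbf 1\{y\ge e^{-2k^{1/4}}\}\Big\},$$
where the maximum of the empty set is $0$. Put $F_k=0$ for all other $w$.

If $y\ge e^{-2k^{1/4}}$, every $s\in I_k$ satisfies $e^{-2s}\le y$. Then (21) gives
$$F_k^1(w)=e^{-s_k^-+O(L^2)}.\tag{22}$$
From the definitions,
$$F_k(w)>0\quad\Longrightarrow\quad y\ge e^{-2R_k}\ \text{ and }\ k^{-4}\le e^{R_k}F_k(w)\le e^{k/2}.\tag{23}$$

**Lemma 3.** *Let $\zeta$ be independent of $V$, with $|\zeta|\le W$ and $0\le\operatorname{Im}\zeta\le k^{-20}$, and let $|\zeta|$ obey the tail bound (6). Then, for every $w$,*
$$b\,\mathbb E\,F_k\Big(\frac{-1}{w+\zeta-V}\Big)\ge\lambda_{k,\theta_k}F_{k+1}(w).\tag{24}$$

*Proof.* We may assume that $F_{k+1}(w)>0$.

Suppose first that $F_{k+1}(w)>F^1_{k+1}(w)$. Then $F_{k+1}(w)=\chi_{k+1}(y)$, and (22) forces $y\ge e^{-3k^{1/4}/2}$. By the typical step (7) and by (20), the left side of (24) is at least
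$$cb\,\chi_k(k^{-7}y)\ge k^{1/2}\chi_{k+1}(y).$$
This suffices, since $\lambda_k=k^{o(1)}$.

Otherwise (22) forces $y\le k^{-20}$, and $F_{k+1}(w)=U_{k+1}(x,s)$ for some $(x,s)\in\mathcal S_{k+1}$ with $e^{-2s}\le y$. Write $S=w+\zeta-V=t+iY$, so that $y\le Y\le2k^{-20}$.

Consider the case $k^{-3}\le|t|\le k^6$, and set $x'=\operatorname{Re}(-1/S)$ and $s'=s+\ln|S|$. Then $|1/S|\le k^3$ and $\operatorname{Im}(-1/S)\ge e^{-2s'}$. Also $s'\in I_k$, by (20) and (21). Whether or not $(x',s')$ belongs to $\mathcal S_k$, we get
$$F_k(-1/S)\ge(U_k-U_k^0/k)(x',s').$$
The point $(x',s')$ is within $k^{-30}$ of $(-1/t,\,s+\ln|t|)$. By Lemma 1(b), therefore,
$$F_k(-1/S)\ge J(t):=(U_k-2U_k^0/k)(-1/t,\ s+\ln|t|).$$

The other values of $t$ contribute little to $b\,\mathbb EJ(t)$. For all $t$ we have $|J(t)|\le CLe^{-s}\min(W,1/|t|)$. Since $|\zeta|\le W$, we also have $\mathbb P(|t|<k^{-3})\le Ck^{-3}h(x)/W$. As $h(x)\ge k^{-3}$, the contribution is at most
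$$CLb\,e^{-s}\big(k^{-3}h(x)+k^{-6}\big)\le\epsilon_k\lambda_kU_{k+1}^0(x,s).$$

Now evaluate $b\,\mathbb EJ(t)$ by (9), with $\xi=\operatorname{Re}\zeta$. By (20) and Lemma 1(b), replacing $\theta_k,\bar s_k$ by $\theta_{k+1},\bar s_{k+1}$ in the resulting function costs another $\epsilon_k\lambda_kU^0_{k+1}$. So the left side of (24) is at least
$$\lambda_{k,\theta_k}U_{k+1}(x,s)+\big[(\lambda_k-\lambda_{k,\theta_k})\sin\phi-\epsilon_k\lambda_k\big]U_{k+1}^0(x,s).$$
The bracket is positive by (19). ∎

### B. Induction towards the root

Put $N_k=\mathbb EF_k(\Gamma_k)$. We show by downward induction that
$$N_k\ge k^{-8}e^{-R_k}.\tag{25}$$
At $k=m$, this and (23) prove Proposition 2.

For $k=n$, (6) and (7) show that, with probability at least $c$, we have $|\Gamma_n|\le1$ and $\operatorname{Im}\Gamma_n\ge n^{-7}\eta$. By (21) and the assumption on $\eta$, $F_n(\Gamma_n)>0$ on this event. So (23) gives (25).

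For the inductive step put $\zeta=z+\sum_{j\ge2}\Gamma^{(j)}$. Suppose first that $\mathbb P(\operatorname{Im}\zeta>k^{-20})>1/k$. Then (6) and (7) give $|\Gamma_k|\le1$ and $\operatorname{Im}\Gamma_k\ge k^{-27}$ with probability at least $c/k$. Again (23) gives (25).

In the opposite case we make the contributions of different children disjoint. Choose an event $\mathcal E\subset\{F_{k+1}(\Gamma^{(1)})>0\}$, determined by the potential in the first subtree, with
$$\mathbb P(\mathcal E)=\min\big\{k^{-3},\ \mathbb P(F_{k+1}(\Gamma^{(1)})>0)\big\}.$$
This is possible because the law of the potential has no atoms. By (23) or by the induction hypothesis, according to which term is the minimum,
$$\mathbb E\big[F_{k+1}(\Gamma^{(1)});\mathcal E\big]\ge(k+1)^{-8}e^{-R_{k+1}}.$$

Call a child marked if the copy of $\mathcal E$ occurs in its subtree. Let $\Omega$ be the event that no child $j\ge2$ is marked, that $|\zeta|\le W$, and that $\operatorname{Im}\zeta\le k^{-20}$. It is independent of $V$ and of the first subtree, and $\mathbb P(\Omega)\ge1-\epsilon_k$.

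The $b$ events "child $j$ is the only marked one" are disjoint and contribute equally to $N_k$. Applying Lemma 3 conditionally on $\Omega$, we obtain
$$N_k\ge(1-\epsilon_k)\,\lambda_{k,\theta_k}\,(k+1)^{-8}e^{-R_{k+1}}.$$
By (19) this implies (25). ∎

## VI. The three phases

### A. From subtrees to spectral measures

Let $G=(H-z)^{-1}$. We have $G_{vv}=1/(V_v-\Sigma_v)$, where $\Sigma_v$ is a Herglotz function that does not depend on $V_v$. It satisfies $\operatorname{Im}\Sigma_v\ge\operatorname{Im}\Gamma_u$ for each child $u$ of $v$. We use the following standard facts [23,24].

1. The functions $G_{uv}$, $\Gamma_v$ and $\Sigma_v$ have finite boundary values at almost every $E$, and those of $G_{vv}$ and $\Gamma_v$ are nonzero almost everywhere. The singular part of $\mu_v$ is carried by the set where $\operatorname{Im}G_{vv}(E+i0)=\infty$.
2. Every Herglotz function $F$ satisfies $|F'(z)|\le\operatorname{Im}F(z)/\eta$.
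3. (Spectral averaging.) A Lebesgue null set that does not depend on $V_v$ has $\mu_v$-measure zero for almost every $V_v$.
4. (Simon–Wolff.) If, for almost every $E$, $\lim_{\eta\to0}\operatorname{Im}G_{vv}/\eta<\infty$ almost surely, then $\mu_v$ is almost surely pure point.

Below, $E$ is taken from the set of full measure on which the boundary values in fact 1 exist almost surely, with the stated properties. We exchange "almost every $E$" and "almost surely" by Fubini's theorem.

For $k>|v|$, the Schur complement onto the levels below $k$ gives
$$\operatorname{Im}G_{vv}=\eta\sum_{|u|<k}|G_{vu}|^2+\sum_{|u|=k}|G_{vu^-}|^2\operatorname{Im}\Gamma_u,\tag{26}$$
where $u^-$ is the parent of $u$. The sums are finite and the factors $|G|^2$ stay bounded as $\eta\to0$. So upper bounds on $\operatorname{Im}\Gamma_u$ at one large level pass to $\operatorname{Im}G_{vv}$.

### B. Pure point phase

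Under the hypothesis of (i), $\lambda_k(1+\epsilon_k)\le e^{-c\Delta_k}$ for large $k$. Iterating (14) and using $M_n\le n$, we get $M_k\le C_k\sqrt\eta\ln(e/\eta)$.

By Fatou's lemma and Lemma 2, almost surely there is a sequence $\eta\to0$ along which $r=r(\Gamma_k)$ satisfies
$$(1+r)e^{-r}=O\big(\sqrt\eta\ln(e/\eta)\big).$$
This forces $r\ge\frac14\ln(1/\eta)$, and then $e^{-r}=O(\sqrt\eta)$. Since $\Gamma_k$ stays bounded, (13) gives $\operatorname{Im}\Gamma_k=O(\eta)$ along the sequence. The ratio $\operatorname{Im}\Gamma_k/\eta$ is monotone in $\eta$, so it is bounded. Now (26) and fact 4 prove (i).

### C. Absolutely continuous phase

The minimum of $D+\pi^2/(2D^2)$ equals $\kappa_c$ and is attained at $D=\pi^{2/3}$. Under the hypothesis of (iii), the choice
$$D_k=\pi^{2/3},\qquad R_k=(\pi^{2/3}+\delta)\ell_k$$
therefore satisfies (17) and (18) for small $\delta$ and large $k$. For every $\eta>0$, the remaining condition of Proposition 2 holds once $n$ is large. Letting $\eta\to0$, we get
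$$\mathbb P\big(\operatorname{Im}\Gamma_m(E+i0)>0\big)\ge e^{-m}\qquad\text{for all large } m.$$

A given vertex has $e^{(1+o(1))m\ln m}$ descendants at level $m$, with independent subtrees. So almost surely it has a descendant with $\operatorname{Im}\Gamma(E+i0)>0$. By (5) and fact 1, the vertex itself has this property.

Hence $\operatorname{Im}\Sigma_v(E+i0)>0$ for almost every $E$. By fact 3 the same holds for $\mu_v$-almost every $E$. At such energies $G_{vv}$ stays bounded, so $\mu_v$ has no singular part. Its density is positive almost everywhere. This proves (iii).

### D. The front inside the window

Assume that $\kappa_k\to\kappa\in(0,\kappa_c)$. Put $\Lambda=\frac12\ln(1/\eta)$ and label the level $k$ by $\tau=\ell_k/\Lambda$. Propositions 1 and 2 both lead to the profile $\mathcal R(\tau)$ defined by
$$\mathcal R=1\ \text{ for }\tau\ge\tau_*=\frac{\sqrt{2\kappa}}\pi,\qquad \mathcal R'=\kappa-\frac{\pi^2\tau^2}{2\mathcal R^2}\ \text{ for }0\le\tau\le\tau_*.\tag{27}$$
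With $u=\tau/(\tau_*\mathcal R)$ the equation reads $\mathcal R'=\kappa(1-u^2)$. Since $\gamma=\kappa\tau_*$, its solution is
$$\ln\mathcal R=-\int_u^1\frac{\gamma(1-x^2)\,dx}{1-\gamma x(1-x^2)},\qquad\tau=\tau_*u\,\mathcal R,\qquad0\le u\le1 .$$
The denominator is positive on $[0,1]$ exactly when $\gamma<3\sqrt3/2$, that is, when $\kappa<\kappa_c$. Thus $\mathcal R$ is nondecreasing and concave, and $\mathcal R(0)=\beta(\kappa)\in(0,1)$.

We now prove that, almost surely, for every vertex $v$,
$$\operatorname{Im}\Sigma_v(E+i\eta)=\eta^{\beta+o(1)}\qquad(\eta\to0).\tag{28}$$
By fact 2 it is enough to consider $\eta=e^{-j}$, $j\in\mathbb N$.

*Upper bound.* Let $k(\tau)$ be the first level with $\ell_k\ge\tau\Lambda$. Fix $0<\tau_1<\tau_2$ and a partition of $[\tau_1,\tau_2]$. On each piece apply (15), taking for $R$ the value of $\Lambda\mathcal R$ at the left endpoint. Since $\beta\le\mathcal R\le1$, the hypotheses hold for every small $\delta$.

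Combine these inequalities, using (8) and $M_k\le k$. Let $\eta\to0$, then $\delta\to0$, and then refine the partition. The result is
$$\limsup_{\eta\to0}\frac{\ln M_{k(\tau_1)}}\Lambda\le\max\Big\{Q(\tau_2),\ \max_{\tau_1\le\tau\le\tau_2}\big[Q(\tau)-\mathcal R(\tau)\big]\Big\},$$
where
$$Q(\tau)=\int_{\tau_1}^\tau\Big(\kappa-\frac{\pi^2x^2}{2\mathcal R(x)^2}\Big)dx .$$
By (27), $Q(\tau)\le\mathcal R(\tau)-\mathcal R(\tau_1)$, and $Q(\tau_2)\to-\infty$ as $\tau_2\to\infty$. So the upper limit is at most $-\mathcal R(\tau_1)\le-\beta$.

For a fixed large $k$, iteration of (14) gives
$$M_k\le e^{(\kappa\tau_1+o(1))\Lambda}\big(M_{k(\tau_1)}+e^{-\Lambda}\big).$$
Letting $\tau_1\to0$ yields $M_k\le\eta^{\beta/2-o(1)}$. Markov's inequality, the Borel–Cantelli lemma, Lemma 2 and (13) give $\operatorname{Im}\Gamma_k\le\eta^{\beta-o(1)}$ almost surely. By (26), the same bound holds for $\operatorname{Im}\Sigma_v=\operatorname{Im}G_{vv}/|G_{vv}|^2$.

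*Lower bound.* Fix $\kappa'\in(0,\kappa)$ and $\varepsilon>0$. In this step, $\mathcal R$ and $\tau_*$ refer to $\kappa'$. Let $n$ be the last level with $\ell_n\le\tau_*\Lambda$, and let $m=\lfloor\Lambda^{1/4}\rfloor$. With $\tau=\ell_k/\Lambda$, set
$$R_k=\Lambda\big(\mathcal R(\tau)+\varepsilon\big),\qquad D_k=\min\{\mathcal R(\tau)/\tau,\ 1/\delta\}.$$

Concavity gives $0\le\tau\mathcal R'/\mathcal R\le1$, so $|\ln(D_{k+1}/D_k)|\le\ln(\ell_{k+1}/\ell_k)\le1/k$. It also gives
$$0\le\frac{R_{k+1}-R_k}{\Delta_k}\le\mathcal R'(\tau)\le\kappa'-\frac{\pi^2}{2D_k^2}+\frac{\pi^2\delta^2}2 .$$
Take $\delta$ small, and in particular $\delta\tau_*<\varepsilon$. Then all hypotheses of Proposition 2 hold for small $\eta$, and
$$\mathbb P\big(\operatorname{Im}\Gamma_m\ge\eta^{\beta(\kappa')+2\varepsilon}\big)\ge e^{-m}.$$

Fix a child $u$ of $v$. Except with probability at most $\exp(-e^m)$, one of its descendants at level $m$ satisfies $\operatorname{Im}\Gamma\ge\eta^{\beta(\kappa')+2\varepsilon}$.

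By (2) and (6), a given vertex of level less than $m$ has $|\Gamma|<e^{-m^2}$ with probability at most $Cm^2e^{-m^2}$. There are $e^{O(m\ln m)}$ such vertices, so none of them does, except with probability at most $e^{-m^2/2}$.

Both exceptional probabilities are summable along $\eta=e^{-j}$. Outside the exceptional events, (5) applied along the path from that descendant to $u$ gives
$$\operatorname{Im}\Sigma_v\ge\operatorname{Im}\Gamma_u\ge e^{-2m^3}\eta^{\beta(\kappa')+2\varepsilon}.$$
Here $m^3=o(\Lambda)$. Letting $\kappa'\to\kappa$ and $\varepsilon\to0$ completes the proof of (28).

### E. Dimension of the spectral measure

By (28), $\operatorname{Im}G_{vv}=\eta^{\beta+o(1)}$ for almost every $E$. Since $\beta>0$, the measure $\mu_v$ is singular. Since $\beta<1$, its support is $\mathbb R$.

The set of energies at which (28) fails does not depend on $V_v$. By facts 3 and 1, at $\mu_v$-almost every $E$ we have both (28) and $\Sigma_v(E+i0)=V_v$. At such an energy, fact 2 gives
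$$\operatorname{Im}\Sigma_v(z)\le|\Sigma_v(z)-V_v|\le\int_0^\eta\operatorname{Im}\Sigma_v(E+iy)\frac{dy}y=\eta^{\beta+o(1)} .$$
Therefore
$$\operatorname{Im}G_{vv}(z)=\frac{\operatorname{Im}\Sigma_v(z)}{|\Sigma_v(z)-V_v|^2}=\eta^{-\beta+o(1)}.\tag{29}$$

Write $\mu(\eta)=\mu_v(E-\eta,E+\eta)$. Then $\mu(\eta)\le2\eta\operatorname{Im}G_{vv}\le\eta^{1-\beta-o(1)}$. Summing this over dyadic scales gives
$$\int_{|x-E|\ge\eta}\frac{d\mu_v(x)}{(x-E)^2}\le\eta^{-1-\beta-o(1)}.$$
Now apply (29) at height $\eta'=\eta^{1+\varepsilon}$, and split the Poisson integral at $|x-E|=\eta$:
$$\eta'^{\,-\beta+o(1)}\le\mu(\eta)/\eta'+\eta^{\varepsilon-\beta-o(1)}.$$
The last term is negligible, so $\mu(\eta)\ge\eta^{(1+\varepsilon)(1-\beta)+o(1)}$. Letting $\varepsilon\to0$ shows that the local dimension is $1-\beta$. It is positive, so $\mu_v$ has no atoms. This proves (ii) and completes the proof of the Theorem. ∎

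## VII. Conclusion

Under assumptions (1) and (2), the Anderson model on a growing super tree has three phases. They are separated on the scale
$$\prod_{k\le n}\lambda_k=\exp\big[(\kappa+o(1))\,n^{1/3}(\ln n)^{2/3}\big].$$
So the exponent $1/3$ does govern localization on super trees, although it arises differently than in [2]. Here it comes from balancing the width of a strip against the cost of confining a random walk to it. We make no claim about Tracy–Widom statistics.

The disorder density and the branching velocity enter only through (3). The threshold $\kappa_c$ and the dimension $d=1-\beta$ are the same for all of them. Expanding (4) at the two ends of the window gives
$$d\sim\frac{2\sqrt2}{3\pi}\,\kappa^{3/2}\quad(\kappa\to0),\qquad \ln(1-d)\sim-\frac{2\pi}{3\sqrt{1-\kappa/\kappa_c}}\quad(\kappa\to\kappa_c).$$
The first transition is a power law, and the second has an essential singularity.

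The fractal phase depends on the slow drift of the parameters with the generation, so it is not evidence for such a phase on the homogeneous Bethe lattice. The endpoints $\kappa=0$ and $\kappa=\kappa_c$ remain open, and there the spectral type should depend on finer terms of $\lambda_k$. It would also be interesting to find the counterpart of the window for the finite descending trees of [2], where the question concerns eigenvectors and level statistics.
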